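# The Exponential Price of Mixing Decision Rules in PAC-Bayesian Offline Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian guarantees for offline contextual bandits write a policy as a mixture of decision rules and pay for the KL divergence of that mixture from a prior. Because every policy is such a mixture, this representation is regarded as harmless. We show that it can cost exponentially many samples. For a class of $K$-action policies in dimension $N$, we determine the divergence needed to improve on the logging policy by a constant under the best possible prior. It is $\sqrt{KN}$, up to a factor $(\ln K)^{3/2}$. Up to the same factor, the bounds of Sakhi, Alquier and Chopin then need $K^{3/2}\sqrt N$ samples before they guarantee any improvement. If distributions over rules are replaced by density matrices, the same policies are certified from $O(K\ln N)$ samples, in closed form and without held-out data. This last rate is minimax optimal.

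## 1. Introduction

Sakhi, Alquier and Chopin (2023), henceforth [SAC], learn from logged bandit feedback by minimizing a PAC-Bayesian upper bound on the risk. The minimizer is deployed if its bound lies below the risk of the logging policy. The same data thus train the policy and certify it.

Their analysis starts from a representation theorem: every policy is a mixture of deterministic rules [SAC, Theorem 3.1]. They conclude that nothing is lost by studying mixtures. Later work has sharpened the estimators and concentration inequalities, and cites this theorem to justify the same starting point (Aouali et al., 2024; Sakhi et al., 2024; Aouali, 2026).

The theorem does not control the divergence of the mixture, and the divergence is what enters the bound. We measure this cost. It can exceed the statistical complexity of the problem exponentially, for every choice of rules, prior and posterior.

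## 2. Preliminaries

### 2.1 Setting

An *instance* consists of a context distribution $\nu$ and a cost function $c(x,a)\in[-1,0]$ on $K$ actions. The log $\mathcal D_n$ contains $n$ independent triples $(x_i,a_i,c_i)$, with $x_i\sim\nu$, $a_i\sim\pi_0(\cdot|x_i)$ and $c_i=c(x_i,a_i)$. The risk and the improvement of a policy are
$$R(\pi)=\mathbb E_{x\sim\nu,\,a\sim\pi(\cdot|x)}[c(x,a)],\qquad \mathcal I(\pi)=R(\pi_0)-R(\pi).$$

A *prior* $P$ is a data-free distribution on any jointly measurable family of rules $(\pi_w)$. A posterior $Q$ defines the policy $\pi_Q=\mathbb E_{w\sim Q}\pi_w$, and we abbreviate $\mathrm{KL}=\mathrm{KL}(Q\|P)$. The symbols $C,c_0,c_1$ denote positive absolute constants, and $C$ may change from line to line.

### 2.2 Related Work: Certificates and Their Limits

We need two bounds of [SAC], specialized to uniform logging and a clipping level $0<\tau\le1/K$. For $\xi\in[-1,0]$, put
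$$\hat R^\xi(\pi)=\xi+\frac Kn\sum_i\pi(a_i|x_i)(c_i-\xi),\qquad B=\frac{\mathrm{KL}+\ln(2\sqrt n/\delta)}n.$$
By [SAC, Propositions 4.2 and 4.4], each of
$$\mathcal C_n=\inf_{\lambda>0}\frac{1-\exp(-\tau\lambda\hat R^0(\pi_Q)-B)}{\tau(e^\lambda-1)},\tag{1}$$
$$\mathcal{CBB}^\xi_n=\hat R^\xi(\pi_Q)+\sqrt{\frac{\mathrm{KL}+\ln\frac{4\sqrt n}\delta}{2n}}+\min_{\lambda\in\Lambda}\Big\{\frac{\mathrm{KL}+\ln\frac{2|\Lambda|}\delta}{\lambda n}+\lambda l_\xi\, g(\lambda b_\xi)K\Big\}\tag{2}$$
is, with probability at least $1-\delta$, an upper bound on $R(\pi_Q)$ for all $Q$. Here $\Lambda\subset(0,\infty)$ is finite, $l_\xi=\max\{\xi^2,(1+\xi)^2\}$, $b_\xi=(1+\xi)/\tau-\xi$ and $g(u)=(e^u-1-u)/u^2$. Their version $\mathcal{LS}_n$ of the bound of London and Sandler (2019) is never below $\mathcal C_n$ [SAC, Theorem 4.3].

Exponential smoothing (Aouali et al., 2023), implicit exploration (Gabbianelli et al., 2024) and logarithmic smoothing (Sakhi et al., 2024) refine these bounds and keep the KL term. The bound of Xu et al. (2026) for quantum policies also uses a classical KL divergence.

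**Limitations.** Livni and Moran (2020) proved that PAC-Bayes cannot explain the learnability of thresholds. Their sample lower bound grows like the iterated logarithm of the domain size, and it disappears when the input distribution is fixed.

Our approach follows the link between representing a class and one-way communication (Feldman and Xiao, 2015). Simulating a measurement on an $N$-dimensional quantum state takes $\Theta(\sqrt N)$ one-way classical bits when there are two outcomes (Raz, 1999; Gavinsky et al., 2007; Gosset and Smolin, 2019). It takes $\Theta(N)$ bits when there are $N$ outcomes (Montanaro, 2019). For $K$ outcomes, these results give the lower bound $\max\{\sqrt N,K\}$. They also concern simulation, whereas a learner only has to find one good action among $K$.

### 2.3 The Price of a Guaranteed Improvement

The *guaranteed improvement* of a risk bound $U$ is $R(\pi_0)-U$. We study the following question.

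> With the best possible rules and prior, how many samples does a PAC-Bayesian bound need to guarantee an improvement, and how many are really necessary?

**Contributions.**

- We prove a lower bound of order $\sqrt{KN}/(\ln K)^{3/2}$ on the divergence, valid for every prior and tight up to the logarithm. This is our main result. For constant $K$ and constant improvement, the order $\sqrt N$ can also be extracted from Gavinsky et al. (2007). To our knowledge, the joint dependence on $K$ and $N$ is new even for simulation.
- We deduce sample lower bounds for the certificates of [SAC], and for every PAC-Bayesian certificate that sees the policy only at the logged contexts.
- We give a matrix certificate that needs exponentially fewer samples on the same instances.

## 3. Motivating Matrix Policies

Let $M(x,a)$ be known positive semidefinite $N\times N$ matrices with $\sum_aM(x,a)=I$. A *density matrix* is a positive semidefinite matrix $\rho$ of trace one. It defines a policy, and it has a relative entropy with respect to any density matrix $\rho_0\succ0$:
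$$\pi_\rho(a|x)=\operatorname{tr}\rho M(x,a),\qquad S(\rho\|\rho_0)=\operatorname{tr}\rho(\ln\rho-\ln\rho_0).$$

**Mixtures are the diagonal case.** Given $N$ rules, take $M(x,a)=\operatorname{diag}(\pi_1(a|x),\dots,\pi_N(a|x))$, $\rho=\operatorname{diag}Q$ and $\rho_0=\operatorname{diag}P$. Then $\pi_\rho=\pi_Q$ and $S=\mathrm{KL}$.

When the matrices do not commute, [SAC, Theorem 3.1] still writes $\pi_\rho$ as a mixture. Its product construction is the elementary hidden-variable model noted by Kochen and Specker (1967). This suggests looking for expensive mixtures among the following policies.

**Subspace policies.** Let $K$ be even and let $N$ be a multiple of $K$. A context is an ordered decomposition of $\mathbb R^N$ into $K$ orthogonal subspaces of dimension $N/K$. The matrix $M(x,a)$ is the projector onto subspace $a$. For a unit vector $\psi$ and $\rho=\psi\psi^\top$, action $a$ is played with probability $\|M(x,a)\psi\|^2$. When $K=N$, this is the quadratic escort transform of Mei et al. (2020) applied to linear scores with orthonormal features.

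For subspace policies we always take $\rho_0=I/N$ and $\pi_0=\pi_{\rho_0}$, which is the uniform policy. Thus the reference represents the logging policy, as in [SAC], and $S(\rho\|\rho_0)\le\ln N$ for every $\rho$.

## 4. PAC-Bayesian Analysis

### 4.1 The divergence of a mixture

Write
$$\Gamma=\frac{\sqrt{KN}}{(\ln K)^{3/2}}.$$

**Theorem 4.1.** *There is an absolute constant $N_0$ such that the following holds for every even $K$ and every multiple $N\ge N_0$ of $K$. There is a finite family of instances $(\nu_\theta,c_\theta)$ on subspace contexts, with costs in $[-\frac34,-\frac14]$ and $R_\theta(\pi_0)=-\frac12$, such that:*

*(a) On every instance, some subspace policy has improvement at least $1/25$.*

*(b) For every prior $P$, on deterministic or stochastic rules, there is a $\theta$ for which every $Q$ with $\mathcal I_\theta(\pi_Q)\ge0$ satisfies*
$$\mathrm{KL}(Q\|P)+1\ \ge\ c_0\,\Gamma\;\mathcal I_\theta(\pi_Q)^2.\tag{3}$$

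*(c) If $K=N$, then $\nu_\theta$ does not depend on $\theta$.*

The proof is in Appendices A.1–A.4. The mixture in (3) need not resemble a subspace policy. By (c), knowing the context distribution in advance does not remove the obstruction when $K=N$.

A Gaussian prior nearly attains (3). The construction adapts the sketches of Raz (1999) and Gosset and Smolin (2019).

**Proposition 4.2.** *For every $M$ and $\varepsilon>0$, there is a prior $P$ on deterministic rules with the following property. For each $\rho$ there is a $Q$ such that*
$$\sup_x\mathrm{TV}\big(\pi_Q(\cdot|x),\pi_\rho(\cdot|x)\big)\le\varepsilon,\qquad \mathrm{KL}(Q\|P)\le\frac{8K}{\varepsilon^2}+\frac{3\sqrt{KN}}{2\varepsilon}.$$

See Appendix A.5 for the proof.

**A consequence for communication.** Suppose Alice holds $\psi$ and sends $\ell$ bits to Bob, who holds $x$ and must sample from $\pi_{\psi\psi^\top}(\cdot|x)$ within total variation $1/50$. The shared coins and a uniform message form a prior. The shared coins and the actual message form a posterior with $\mathrm{KL}\le\ell\ln2$. Hence $\ell+1=\Omega(\Gamma)$. At $K=\sqrt N$, this raises the lower bound from $N^{1/2}$ to $N^{3/4}$, up to logarithms.

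### 4.2 Replacing the mixture by a matrix

Here $M$, $\pi_0$ and $\rho_0\succ0$ are arbitrary. For fixed $\lambda>0$, define
$$G=\sum_{i=1}^n\ln\Big(1-\frac{\lambda c_i}{\pi_0(a_i|x_i)}\Big)M(x_i,a_i),\qquad \mathcal U_n(\rho)=\frac{-\operatorname{tr}\rho G+S(\rho\|\rho_0)+\ln(1/\delta)}{\lambda n}.$$

**Proposition 4.3.** *With probability at least $1-\delta$, for all $\rho$,*
$$R(\pi_\rho)\le\frac{1-e^{-\lambda\mathcal U_n(\rho)}}\lambda\le\mathcal U_n(\rho).\tag{4}$$
*The minimizer is $\hat\rho\propto\exp(\ln\rho_0+G)$. For each fixed $\rho$, with probability at least $1-\delta$,*
$$\mathcal U_n(\hat\rho)\le R(\pi_\rho)+\lambda\,\mathbb E_x\sum_a\frac{\pi_\rho(a|x)}{\pi_0(a|x)}+\frac{S(\rho\|\rho_0)+2\ln(1/\delta)}{\lambda n}.\tag{5}$$
*Both statements also hold for random costs in $[-1,0]$ with conditional mean $c(x,a)$.*

In the diagonal case, (4) is the LS-LIN bound of Sakhi et al. (2024). The proof, in Appendix A.6, combines their estimator with the matrix Laplace method of Tropp (2012). The minimizer is a matrix exponentiated gradient update (Tsuda et al., 2005) and is computed by diagonalization. A logarithmic dependence on $N$ is familiar from learning quantum states (Aaronson, 2007).

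For subspace policies, the choice $\lambda=\sqrt{\ln(N/\delta^2)/(Kn)}$ gives, with probability at least $1-\delta$,
$$\mathcal U_n(\hat\rho)\le\min_\rho R(\pi_\rho)+2\sqrt{\frac{K\ln(N/\delta^2)}n}.\tag{6}$$
A standard tabular argument, given in Appendix A.7, shows that this rate is optimal.

**Proposition 4.4.** *Let $n\ge K\ln N$. For every learner, there is an instance with subspace contexts and random costs on which its expected risk exceeds $\min_\rho R(\pi_\rho)$ by at least $\frac1{30}\sqrt{K\ln N/n}$.*

## 5. Comparing the Guarantees

Call a function $U(\mathcal D_n,p,\kappa)$ a *sample-based certificate* if it is nondecreasing in $\kappa$ and has the following property. For every instance and every prior on deterministic rules, with probability at least $1-\delta$,
$$R(\pi_Q)\le U\big(\mathcal D_n,(\pi_Q(\cdot|x_i))_{i\le n},\mathrm{KL}(Q\|P)\big)\quad\text{for all }Q.$$
The function may depend on $\pi_0$ and $\delta$. This covers (1), (2), and the PAC-Bayesian bounds for exponential smoothing, implicit exploration and LS-LIN.

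**Theorem 5.1.** *Consider the instances of Theorem 4.1.*

*(a) On every instance, if $n\ge10^4K\ln(N/\delta^2)$, the matrix bound (6) guarantees an improvement of $1/50$ with probability at least $1-\delta$.*

*(b) For every prior on deterministic rules there is an instance on which the following holds. If $n\le c_1K\Gamma$, then each of $\mathcal{LS}_n$, $\mathcal C_n$ and $\mathcal{CBB}_n^\xi$ is, with probability at least $1-\delta$, at least $R(\pi_0)$ for every $Q$. This holds for any fixed $\tau\le1/K$, $\xi$ and $\Lambda$.*

*(c) For the same prior and instance, and every $n$, any sample-based certificate has, with probability at least $1-3\delta$, guaranteed improvement at most $C\sqrt{n\ln K/\Gamma}$ for every $Q$.*

*(d) There is a prior for which $\mathcal C_n$ guarantees an improvement of $1/50$ on every instance, with probability at least $1-\delta$, once $n\ge C_\delta K^{3/2}\sqrt N$. The constant $C_\delta$ depends only on $\delta$.*

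The proof is in Appendix A.8. The table shows what is needed to guarantee a constant improvement. Tildes hide only powers of $\ln K$.

| Certificate | Complexity term | Samples |
|---|---|---|
| $\mathcal C_n$, best prior | $\tilde\Theta(\sqrt{KN})$ | $\tilde\Theta(K^{3/2}\sqrt N)$ |
| Any sample-based certificate, any prior | $\tilde\Omega(\sqrt{KN})$ | $\tilde\Omega(\sqrt{KN})$ |
| Matrix bound | at most $\ln N$ | $O(K\ln N)$ |

## 6. Conclusion

The guarantees of [SAC] can be improved exponentially while still training and certifying on the same data. No data-free prior achieves this, and neither does a sharper sample-based inequality. A change of representation does, and it reaches the minimax rate.

This is a worst-case separation. It does not say that the bounds are loose on the datasets of [SAC], and it does not cover priors trained on held-out costs. We leave open the factor $(\ln K)^{3/2}$ between Theorem 4.1 and Proposition 4.2.

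## A. Discussions and Proofs

We use three standard facts. The last two are the Boolean and Gaussian hypercontractive inequalities (O'Donnell, 2014, Chapters 9 and 11).

- **(DV)** For distributions $P,Q$ and a bounded function $F$, $\ \mathbb E_QF\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^F$.
- **(H1)** For $f$ on the Boolean cube and $r\in[0,1]$, $\ \sum_Sr^{|S|}\hat f(S)^2\le\|f\|_{1+r}^2$.
- **(H2)** For $F$ on Gaussian space with Hermite components $F_j$, and $q\ge2$, $\ \|F\|_q^2\le\sum_j(q-1)^j\|F_j\|_2^2$.

### A.1 The instances

Put $d=N/2$, $k=K/2$ and $m=d/k$. Split $[d]$ into blocks $J_1,\dots,J_k$ of size $m$. Label the actions by $(i,\sigma)\in[k]\times\{\pm1\}$. For $\theta=(u,v)\in\{\pm1\}^d\times\{\pm1\}^d$ and $g,g'\in\mathbb R^d$, let
$$s_\theta(g,g')=\sin\frac{\langle u,g\rangle}{\sqrt d}\,\sin\frac{\langle v,g'\rangle}{\sqrt d}.$$

Write $\gamma$ for standard Gaussian measure in any dimension. A context $x\sim\nu_\theta$ is generated as follows.

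1. Draw independent uniform signs $y_1,\dots,y_k$.
2. Given these signs, draw $z_j=(g_j,g_j')$ independently, with $\gamma$-density $1+y_is_\theta$ for $j\in J_i$.
3. Let $T$ be the matrix with columns $g_j$, and let $\tilde g_j$ be the columns of the orthogonal matrix $\tilde T=(TT^\top)^{-1/2}T$. Define $\tilde g_j'$ from the $g'_j$ in the same way.
4. Assign to action $(i,\sigma)$ the span of $\{(\tilde g_j,\sigma\tilde g_j'):j\in J_i\}$.

These $K$ subspaces are orthogonal and have dimension $m=N/K$. The deterministic costs are
$$c_\theta(x,(i,\sigma))=-\tfrac12-\tfrac\sigma4\,\mathbb E_\theta[y_i\mid x].$$
They lie in $[-\frac34,-\frac14]$, and $R_\theta(\pi_0)=-\frac12$. For a policy $\pi$, put $h_i(x)=\pi((i,+)|x)-\pi((i,-)|x)$. Then
$$4\,\mathcal I_\theta(\pi)=\mathbb E_\theta\sum_iy_ih_i(x),\qquad\sum_i|h_i|\le1.\tag{7}$$

**Proof of Theorem 4.1(c).** If $m=1$, averaging over the signs gives $z=(z_j)_j$ the law $\gamma$ for every $\theta$. ∎

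**Proof of Theorem 4.1(a).** Take $\psi=(u,v)/\sqrt N$. Put $\bar u=u/\sqrt d$, $\alpha=T^\top\bar u$ and $\tilde\alpha=\tilde T^\top\bar u$. Define $\beta,\tilde\beta$ likewise from $v$ and the $g_j'$. For the policy $\pi_{\psi\psi^\top}$,
$$h_i=\sum_{j\in J_i}\frac{(\tilde\alpha_j+\tilde\beta_j)^2-(\tilde\alpha_j-\tilde\beta_j)^2}4=\sum_{j\in J_i}\tilde\alpha_j\tilde\beta_j.$$

Condition on $(y,\alpha,\beta)$. The components of the $g_j$ orthogonal to $u$, and of the $g_j'$ orthogonal to $v$, remain independent standard Gaussians. Hence $\tilde\alpha$ and $\tilde\beta$ are conditionally independent.

The conditional law of $T$ is invariant under right multiplication by orthogonal matrices that fix $\alpha$. The conditional mean of the unit vector $\tilde\alpha$ is therefore $\varphi\,\alpha/\|\alpha\|$, where
$$\varphi=\frac{\mathbb E[\bar u^\top(TT^\top)^{1/2}\bar u\mid\alpha]}{\|\alpha\|}\in[0,1].$$
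The conditionally averaged spectral measure of $TT^\top$ at $\bar u$ has first moment $\|\alpha\|^2$ and second moment $\|\alpha\|^4+(d-1)\|\alpha\|^2$. Hölder's inequality, in the form $\mathbb EV^{1/2}\ge(\mathbb EV)^{3/2}/(\mathbb EV^2)^{1/2}$, gives
$$\varphi\ge\frac{\|\alpha\|}{\sqrt{\|\alpha\|^2+d-1}}.$$
With the analogous factor $\varphi'$ for $\beta$,
$$4\,\mathcal I_\theta(\pi_{\psi\psi^\top})=\mathbb E\Big[\varphi\varphi'\,\frac{\sum_i\sum_{j\in J_i}y_i\alpha_j\beta_j}{\|\alpha\|\|\beta\|}\Big].$$

The $d$ pairs $(\alpha_j,y_i\beta_j)$ are i.i.d. with $\gamma$-density $(a,a')\mapsto1+\sin a\sin a'$, whatever $K$ and $\theta$ are. Their marginals are standard Gaussian, and their product has mean $(\int a\sin a\,d\gamma)^2=1/e$.

As $d\to\infty$, the fraction is bounded by $1$ in absolute value and tends to $1/e$ in probability. The lower bounds on $\varphi$ and $\varphi'$ tend to $1/\sqrt2$. The improvement is thus at least $1/(8e)-o(1)$, uniformly in $K$ and $\theta$, and $1/(8e)>1/25$. ∎

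### A.2 Overlaps in a large set of instances

Throughout A.2 and A.3, let $b\ge1$, and let $\mu$ be a distribution of $\theta$ whose density $f$ with respect to the uniform law is at most $e^b$. For two parameters $\theta,\theta'$, put
$$X=\frac{\langle u,u'\rangle}{\sqrt d},\qquad Y=\frac{\langle v,v'\rangle}{\sqrt d},\qquad W=X^2+Y^2.$$
As in Gavinsky et al. (2007), we control $\mu$ through (H1).

**Lemma A.1.** *Under $\mu\otimes\mu$, we have $\mathbb Ee^{W/4}\le4e^{4b^2/d}$. If $b\le\sqrt d$, then also $\mathbb E\sinh(e^{-2}XY)\le Cb^2/d$.*

**Proof.** Since $\mathbb Ef^{1+r}\le e^{br}$ under the uniform law, (H1) gives
$$\sum_{S,S'\subseteq[d]}r^{|S|+|S'|}\hat f(S,S')^2\le e^{2br},\qquad r\in[0,1].\tag{8}$$
For $w=(w_1,w_2)\in\mathbb R^2$, expanding coordinate by coordinate gives
$$\mathbb Ee^{w_1X+w_2Y}=\Big(\cosh\tfrac{w_1}{\sqrt d}\cosh\tfrac{w_2}{\sqrt d}\Big)^d\sum_{S,S'}\hat f(S,S')^2\Big(\tanh\tfrac{w_1}{\sqrt d}\Big)^{|S|}\Big(\tanh\tfrac{w_2}{\sqrt d}\Big)^{|S'|}.\tag{9}$$
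By (8), this is at most
$$\exp\Big(\frac{\|w\|^2}2+\frac{2b\|w\|}{\sqrt d}\Big)\le\exp\Big(\frac{3\|w\|^2}4+\frac{4b^2}d\Big).$$
Averaging over $w\sim\mathcal N(0,I_2/2)$ proves the first claim.

For the second claim, note that the terms of (8) of degree at least two sum to at most $(rb)^2e^{2+2rb}$. This is immediate if $rb\ge1$. Otherwise it follows by comparison with (8) at $r=1/b$.

Fix an odd $j$. Take the part of (9) that is odd in both $w_1$ and $w_2$, at $w_1=w_2=\sqrt j$. Here $r=\tanh\sqrt{j/d}$ satisfies $rb\le b\sqrt{j/d}\le\sqrt j$, so
$$\mathbb E\big[\sinh(\sqrt jX)\sinh(\sqrt jY)\big]\le e^j\,\frac{b^2j}d\,e^{2+2\sqrt j}.$$
Every mixed moment $\mathbb EX^pY^{p'}$ is nonnegative, being the squared norm of a mean tensor. The left side is therefore at least $j^j\,\mathbb E(XY)^j/(j!)^2$. Using $j!\le e\sqrt j(j/e)^j$, we obtain
$$\frac{\mathbb E(XY)^j}{j!}\le\frac{b^2}d\,j^{3/2}e^{3+2\sqrt j}.$$
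Multiply by $e^{-2j}$ and sum over odd $j$. ∎

### A.3 No policy improves much on a large set of instances

Fix a policy $\pi$ and let $\Delta=4\,|\mathbb E_{\theta\sim\mu}\mathcal I_\theta(\pi)|\le1$. We bound $\Delta$ in two ways.

Write $z^{(i)}=(z_j)_{j\in J_i}$. Given $y_i=\pm1$, this block has $\gamma$-density $L_\theta^\pm=\prod_{j\in J_i}(1\pm s_\theta(z_j))$. Put
$$L^{\mathrm e}_\theta=\tfrac12(L_\theta^++L_\theta^-),\qquad L^{\mathrm o}_\theta=\tfrac12(L_\theta^+-L_\theta^-).$$
Standard Gaussians $a,a'$ with correlation $r$ satisfy $\mathbb E\sin a\sin a'=e^{-1}\sinh r$. Hence
$$t:=\int s_\theta s_{\theta'}\,d\gamma=e^{-2}\sinh\frac X{\sqrt d}\sinh\frac Y{\sqrt d}.$$
Since $\int s_\theta\,d\gamma=0$, the integrals $\int L^{\mathrm e}_\theta L^{\mathrm e}_{\theta'}d\gamma$ and $\int L^{\mathrm o}_\theta L^{\mathrm o}_{\theta'}d\gamma$ equal $p_{\mathrm e}(t)$ and $p_{\mathrm o}(t)$, the even and odd parts of $(1+t)^m$. From $1\le\sinh(r)/r\le1+r^2/5$ on $[-1,1]$, we get
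$$d\,|t|\le W/10,\qquad|d\cdot t-e^{-2}XY|\le W^2/d.\tag{10}$$

**Lemma A.2.** $\Delta\le Cb/\sqrt d$.

**Proof.** We may assume $b\le\sqrt d$. By (7), $\Delta=|\int\sum_ih_iF_i\,d\gamma|$, where
$$F_i(z)=\mathbb E_{\theta\sim\mu}\Big[L^{\mathrm o}_\theta(z^{(i)})\prod_{i'\ne i}L^{\mathrm e}_\theta(z^{(i')})\Big].$$
Since $\sum_ih_i^2\le1$, the Cauchy–Schwarz inequality gives
$$\Delta^2\le\sum_i\|F_i\|_2^2=\mathbb E_{\mu\otimes\mu}\big[k\,p_{\mathrm o}(t)p_{\mathrm e}(t)^{k-1}\big].$$
The polynomial in brackets is odd and is one term of the binomial expansion of $(p_{\mathrm e}+p_{\mathrm o})^k=(1+t)^d$. Its coefficients are thus at most those of $\sinh(d\cdot t)$. Also $\mathbb Et^j\ge0$ for all $j$, because $t$ is a positive semidefinite kernel. By (10) and Lemma A.1,
$$\Delta^2\le\mathbb E\sinh(d\cdot t)\le\mathbb E\sinh(e^{-2}XY)+\frac{\mathbb E[W^2e^{W/10}]}d\le\frac{Cb^2}d.\qquad∎$$

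Lemma A.2 gains nothing from $K$, because it allows all the information to fall on a single block. The next lemma rules this out. It uses a leave-one-out argument and a truncation in the style of the planting trick (Achlioptas and Coja-Oghlan, 2008).

**Lemma A.3.** $\displaystyle\Delta\le C\ln K\,\sqrt{\frac{b^2/d+\ln K}K}$.

**Proof.** Set $q=3\ln K$, $H=4b^2/d+6\ln K$ and $\eta=q\sqrt{H/K}$. We must show that $\Delta\le C\eta$, so we may assume $\eta\le1/100$.

Draw $\theta\sim\mu$ and then $(y,z)$. Put $\bar y_i=\mathbb E[y_i\mid z]$. By (7), $\Delta\le\mathbb E\max_i|\bar y_i|$. The blocks are exchangeable, so it suffices to bound the tail of $\bar y_1$.

*Step 1: conditioning on the other blocks.* The blocks $2,\dots,k$ have joint $\gamma$-density
$$D=\mathbb E_{\theta\sim\mu}\prod_{i\ge2}L_\theta^{\mathrm e}(z^{(i)}).$$
Let $\mu'$ be the conditional law of $\theta$ given these blocks, and let $\Psi=\mathbb E_{\mu'\otimes\mu'}e^{W/10}$.

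We have $\mathbb P(D<K^{-2})=\int D\,\mathbf 1_{D<K^{-2}}\,d\gamma\le K^{-2}$. By Bayes' formula, (10) and Lemma A.1,
$$\mathbb E[\Psi\mathbf 1_{D\ge K^{-2}}]\le K^2\!\int\Psi D^2d\gamma=K^2\,\mathbb E_{\mu\otimes\mu}\big[e^{W/10}p_{\mathrm e}(t)^{k-1}\big]\le K^2\,\mathbb E_{\mu\otimes\mu}e^{W/5}\le4K^2e^{4b^2/d}.$$
By Markov's inequality, $\ln\Psi\le H$ with probability at least $1-2K^{-2}$. Fix values of the blocks $2,\dots,k$ for which this holds.

*Step 2: the first block is nearly Gaussian under either sign.* The sign $y_1$ is still uniform and independent of $\theta$. Given $y_1=\pm1$, the first block has $\gamma$-density $\ell^\pm=\mathbb E_{\mu'}L_\theta^\pm$. Thus
$$\bar y_1=\frac{\ell^+-\ell^-}{\ell^++\ell^-}.$$
Let $\ell_j^\pm$ be the Hermite components of $\ell^\pm$. Taking the expected product of $\ell^\pm$ at two $w$-correlated Gaussian inputs gives, for $w\in[0,1]$,
$$\sum_{j\ge0}w^j\|\ell_j^\pm\|_2^2=\mathbb E_{\mu'\otimes\mu'}\Big(1+e^{-2}\sinh\frac{wX}{\sqrt d}\sinh\frac{wY}{\sqrt d}\Big)^m.$$
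The right side is entire in $w$, and the left side is its Taylor series. The identity therefore also holds at $w=q$.

We have $1+|\sinh a\sinh a'|\le\cosh a\cosh a'\le e^{(a^2+a'^2)/2}$ and $m/(2d)=1/K$. Since $10q^2/K\le1$, (H2) and Jensen's inequality give
$$\|\ell^\pm-1\|_q^2\le\mathbb E_{\mu'\otimes\mu'}e^{q^2W/K}-1\le\Psi^{10q^2/K}-1\le e^{10\eta^2}-1\le16\eta^2.$$

*Step 3: a union bound.* Let $V=\max_\pm|\ell^\pm-1|$. If $V\le12\eta$, then $|\bar y_1|\le24\eta$. The conditional density of the first block is at most $1+V$, so the event $V>12\eta$ has conditional probability at most
$$\int(1+V)\mathbf 1_{V>12\eta}\,d\gamma\le2\int\Big(\frac V{12\eta}\Big)^qd\gamma\le4\cdot3^{-q}\le2K^{-2}.$$
With Step 1, this gives $\mathbb P(|\bar y_1|>24\eta)\le4K^{-2}$. A union bound over the $k$ blocks yields $\Delta\le24\eta+2/K\le C\eta$. ∎

### A.4 Proof of Theorem 4.1(b)

If $b^2\le d\ln K$, multiply the bounds of Lemmas A.2 and A.3. Otherwise, use $\Delta^2\le\Delta$ and Lemma A.3. In both cases, for an absolute constant $C_1$,
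$$\big(\mathbb E_{\theta\sim\mu}\mathcal I_\theta(\pi)\big)^2\le C_1b/\Gamma.\tag{11}$$

Let $\Phi_\theta(\pi)=\Gamma\max\{\mathcal I_\theta(\pi),0\}^2/C_1$, and let $\theta$ now be uniform. For every $\pi$ and $b\ge1$,
$$\mathbb P(\Phi_\theta(\pi)>b)\le e^{-b}.$$
Indeed, otherwise the uniform distribution on this event would have density at most $e^b$ and would violate (11). Integrating the tail gives
$$\mathbb E_\theta e^{\Phi_\theta(\pi)/2}\le e^{1/2}+e^{-1/2}<e.$$

Average this over the rules $\pi_w$ with $w\sim P$. Some $\theta$ then satisfies $\mathbb E_{w\sim P}e^{\Phi_\theta(\pi_w)/2}\le e$. For this $\theta$ and every $Q$, convexity and (DV) give
$$\tfrac12\Phi_\theta(\pi_Q)\le\tfrac12\mathbb E_{w\sim Q}\Phi_\theta(\pi_w)\le\mathrm{KL}(Q\|P)+1.$$
This is (3) with $c_0=1/(2C_1)$. ∎

### A.5 Proof of Proposition 4.2

Let $\sigma^{-2}=16K/\varepsilon^2+3\sqrt{KN}/\varepsilon$. A rule is indexed by $(w,\omega)\in\mathbb R^N\times[0,1]$. Writing $M_a=M(x,a)$, it computes
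$$\hat p_a=w^\top M_aw-\sigma^2\operatorname{tr}M_a.$$
It normalizes the positive parts into a distribution $\tilde p$, taken to be uniform if they all vanish, and plays the $\omega$-quantile of $\tilde p$. Let $P=\mathcal N(0,\sigma^2I)\otimes\mathrm{Unif}[0,1]$.

For $\rho=\psi\psi^\top$, take $Q=\mathcal N(\psi,\sigma^2I)\otimes\mathrm{Unif}[0,1]$. Its divergence is $1/(2\sigma^2)$, as required. With $w=\psi+\sigma g$ and $p_a=\psi^\top M_a\psi$,
$$\hat p_a-p_a=2\sigma\psi^\top M_ag+\sigma^2(g^\top M_ag-\operatorname{tr}M_a).$$
Since $M_a^2\preceq M_a$,
$$\mathbb E\|\hat p-p\|_1\le\sum_a\big(2\sigma\sqrt{p_a}+\sigma^2\sqrt{2\operatorname{tr}M_a}\big)\le2\sigma\sqrt K+\sigma^2\sqrt{2KN}\le\varepsilon.$$
Taking positive parts and normalizing at most doubles the $\ell_1$ error, so $\mathrm{TV}(\tilde p,p)\le\|\hat p-p\|_1$.

For a general $\rho$, mix these posteriors according to its spectral decomposition, and use the convexity of KL and TV. ∎

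### A.6 Proof of Proposition 4.3

We use two matrix facts. First, for a fixed symmetric $H$ and independent random symmetric $X_i$, Lieb's concavity theorem gives (Tropp, 2012, Section 3)
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\ln\mathbb Ee^{X_i}\Big).$$
Second, the Gibbs variational principle states that, for symmetric $F$,
$$\ln\operatorname{tr}e^{\ln\rho_0+F}=\max_\rho\{\operatorname{tr}\rho F-S(\rho\|\rho_0)\},$$
with maximizer proportional to $e^{\ln\rho_0+F}$. This already identifies $\hat\rho$.

Let $A=-\mathbb E_x\sum_ac(x,a)M(x,a)\succeq0$, so that $\operatorname{tr}\rho A=-R(\pi_\rho)$. Put $w_i=-\lambda c_i/\pi_0(a_i|x_i)$ and $X_i=\ln(1+w_i)M(x_i,a_i)$.

Since $0\preceq M\preceq I$, convexity on each eigenvalue gives $e^{X_i}\preceq I+w_iM(x_i,a_i)$. Hence $\mathbb Ee^{X_i}\preceq I+\lambda A$. The matrix logarithm and the trace exponential are monotone, so
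$$\mathbb E\operatorname{tr}\exp\big(\ln\rho_0+G-n\ln(I+\lambda A)\big)\le1.$$
By Markov's inequality and the Gibbs principle, with probability at least $1-\delta$, every $\rho$ satisfies
$$\operatorname{tr}\rho G-S(\rho\|\rho_0)-\ln\tfrac1\delta\le n\operatorname{tr}\rho\ln(I+\lambda A)\le n\ln(1-\lambda R(\pi_\rho)).$$
The last step is Jensen's inequality in an eigenbasis of $A$. Rearranging gives (4).

For (5), let $V=\mathbb E_x\sum_a\pi_\rho(a|x)/\pi_0(a|x)$, which we may assume finite. Put $p_i=\pi_\rho(a_i|x_i)$. Then
$$(1+w_i)^{-p_i}\le1-\frac{p_iw_i}{1+w_i}\le1-p_iw_i+p_iw_i^2.$$
Consequently $\mathbb Ee^{-\operatorname{tr}\rho G}\le\exp(n\lambda R(\pi_\rho)+n\lambda^2V)$. Apply Markov's inequality and use $\mathcal U_n(\hat\rho)\le\mathcal U_n(\rho)$. ∎

### A.7 Proof of Proposition 4.4

Let $s=\lfloor\log_KN\rfloor$, and index $K^s$ of the coordinates by $\omega\in[K]^s$. Take $s$ equiprobable contexts. Context $j$ assigns coordinate $\omega$ to action $\omega_j$ and divides the remaining coordinates evenly. The coordinate vectors then realize every deterministic policy on these contexts.

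Draw $\omega$ uniformly. In context $j$, let $-c$ be Bernoulli with mean $\frac12+\varepsilon$ for action $\omega_j$, and with mean $\frac12$ otherwise. Take $\varepsilon^2=Ks\ln K/(40n)$. A learned policy $\hat\pi$ has excess risk $\varepsilon(1-F)$, where $F=\frac1s\sum_j\hat\pi(\omega_j|j)$.

The joint law of $\omega$ and the log has divergence at most $4n\varepsilon^2/K$ from the law with $\varepsilon=0$. Under the latter, $\omega$ is independent of $\hat\pi$, so $\mathbb EK^{sF}\le(2-1/K)^s$. By (DV),
$$\mathbb EF\le\frac1{10}+\frac{\ln(2-1/K)}{\ln K}<0.7.$$
Since $s\ln K\ge\frac12\ln N$, the average excess risk is at least $0.3\,\varepsilon\ge\frac1{30}\sqrt{K\ln N/n}$. ∎

### A.8 Proof of Theorem 5.1

**(a)** Combine (6) with Theorem 4.1(a).

**(b)** Take the instance given by Theorem 4.1(b). We show that, with probability at least $1-\delta$, every $Q$ with positive guaranteed improvement has $\mathcal I:=\mathcal I(\pi_Q)>0$ and
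$$\mathcal I^2\ge\frac{K(\mathrm{KL}+\ln2)}{896\,n}.\tag{12}$$
Together with (3), this forces $n\ge c_0K\Gamma\ln2/896$, which proves the claim for any smaller constant $c_1$. The posterior may overfit, so we obtain (12) by applying each bound to rescaled costs.

*The bound $\mathcal{CBB}_n^\xi$.* Write (2) as $\hat R^\xi+\mathrm{pen}$. The penalty does not involve the costs. The rescaled costs $\xi+\frac43(c-\xi)$ lie in $[-1,0]$. Applying (2) to them gives $R-\hat R^\xi\le\frac34\mathrm{pen}$ for all $Q$, and so $\mathcal{CBB}_n^\xi\ge R+\frac14\mathrm{pen}$.

Since $l_\xi\ge\frac14$ and $g\ge\frac12$ on $[0,\infty)$,
$$\mathrm{pen}\ge\sqrt{K(\mathrm{KL}+\ln2)/(2n)}.$$
A positive guaranteed improvement requires $\mathcal I>\mathrm{pen}/4$, and (12) follows.

*The bounds $\mathcal C_n$ and $\mathcal{LS}_n$.* It suffices to treat $\mathcal C_n$. Put $r=-R(\pi_Q)=\frac12+\mathcal I$, $\hat r=-\hat R^0(\pi_Q)$ and
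$$r_\lambda=\frac{e^{\tau\lambda\hat r-B}-1}{\tau(e^\lambda-1)}.$$
A positive guaranteed improvement means that $r_\lambda>\frac12$ for some $\lambda$. Applying (1) to the costs $\frac43c$ gives, for all $Q$ and $\lambda'>0$,
$$\exp\big(\tfrac43\tau\lambda'\hat r-B\big)\le1+\tfrac43\tau r(e^{\lambda'}-1).\tag{13}$$

First take $\lambda'=3\lambda/4$. This gives
$$r_\lambda\le r\,e^{-\lambda/8}\,\frac{4\sinh(3\lambda/8)}{3\sinh(\lambda/2)}\le re^{-\lambda/8}.$$
Hence $e^{\lambda/8}<1+2\mathcal I$, so $0<\lambda<16\,\mathcal I\le4$.

Next take $\lambda'=\lambda$ and raise (13) to the power $3/4$. By concavity, $e^{\tau\lambda\hat r-3B/4}\le1+\tau r(e^\lambda-1)$, which rearranges to
$$r\ge e^{B/4}r_\lambda+\frac{e^{B/4}-1}{\tau(e^\lambda-1)}.$$
Since $e^\lambda-1\le14\lambda$ on $[0,4]$ and $\tau\le1/K$, we get $\mathcal I>KB/(56\lambda)>KB/(896\,\mathcal I)$. This implies (12).

**(c)** The sum of the subspaces with $\sigma=+1$ is the graph of an orthogonal $d\times d$ matrix, which is Haar distributed under $\gamma$. By absolute continuity, $\nu_\theta$ has no atoms when $d\ge2$.

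Partition the contexts into $L\ge n^2/\delta$ cells of mass $1/L$. Let $P'$ be the prior that assigns an independent uniform action to each cell. With probability at least $1-3\delta$, the logged contexts lie in distinct cells and the certificate is valid for both $P$ and $P'$. Work on this event, and consider any $Q$.

If $\mathrm{KL}(Q\|P)\le n\ln K$, the guaranteed improvement is at most $\mathcal I(\pi_Q)$. By (3), this is at most $C\sqrt{n\ln K/\Gamma}$.

Otherwise, let $Q'$ be obtained from $P'$ by drawing the action in the cell of each $x_i$ from $\pi_Q(\cdot|x_i)$. Then $\mathrm{KL}(Q'\|P')\le n\ln K$. The policy $\pi_{Q'}$ agrees with $\pi_Q$ at the logged contexts, and with $\pi_0$ outside $n$ cells. By monotonicity, the certificate of $Q$ is at least that of $Q'$, and hence at least
$$R(\pi_{Q'})\ge R(\pi_0)-n/L.$$
Choosing $L$ large enough at the outset proves the claim.

**(d)** Use Proposition 4.2 with $\varepsilon=1/100$. The costs have range at most $\frac12$, so each instance has a fixed $Q$ with $r\ge0.535$ and $\mathrm{KL}\le C\sqrt{KN}$.

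By Chebyshev's inequality, $\hat r\ge r-\sqrt{K/(n\delta)}$ with probability at least $1-\delta$. With $\tau=1/K$ and $\lambda=1/100$,
$$r_\lambda\ge\frac{\lambda\hat r-KB}{e^\lambda-1}\ge0.995\,\hat r-100KB.$$
This is at least $0.52$ once $n\ge C_\delta K^{3/2}\sqrt N$. ∎
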